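\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\epsilon}
\newcommand{\cube}{\{0,1\}^n}

\title{A variational proof of the hypercontractive inequality on the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sharp hypercontractive inequality of Bonami
\cite{Bonami}, Gross \cite{Gross} and Beckner \cite{Beckner} for the uniform
measure on $\cube$. The standard proof establishes a two-point inequality and
then raises the dimension by induction. We dispense with both steps. By
H\"older's inequality, each member of an extremal pair of functions is
proportional to a power of the noisy version of the other. Comparing the ratios
of their values along the edges of the cube then shows that both are constant.
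\end{abstract}

\section{Introduction}
Since the work of Kahn, Kalai and Linial \cite{KKL}, much of the theory of
Boolean functions has rested on one estimate for the effect of random noise on
the norm of a function. The purpose of this note is to simplify its proof.

Fix $n\ge1$ and $\eps\in[0,1]$. Let $N\in\cube$ have independent coordinates,
each equal to $1$ with probability $\frac{1-\eps}{2}$, and write $\oplus$ for
addition modulo $2$. The \emph{noise operator} $T=T_\eps$ is given by
\[
Th(x)=E[h(x\oplus N)].
\]
If $X$ is uniform on $\cube$ and independent of $N$, and $Y=X\oplus N$, the pair
$(X,Y)$ is called \emph{$\eps$-correlated}. Functions on the cube are averaged
with respect to the uniform measure $\mu$, and $\|h\|_p=(E|h|^p)^{1/p}$. Since
$(X,Y)$ and $(Y,X)$ have the same law,
\begin{equation}\label{eq:form}
E[f(X)g(Y)]=E[f\cdot Tg]=E[g\cdot Tf].
\end{equation}

\begin{theorem}[Bonami, Gross, Beckner]\label{thm:one}
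For every $\eps\in[0,1]$ and every $f:\cube\to\mathbb R$,
\[
\|T_\eps f\|_2\le\|f\|_{1+\eps^2}.
\]
\end{theorem}

\noindent{\bf Remarks:}
\begin{itemize}
\item Like Friedgut \cite{Friedgut}, we prove the two-function form: for an
$\eps$-correlated pair,
\begin{equation}\label{eq:two}
E[f(X)g(Y)]\le\|f\|_{1+\eps}\|g\|_{1+\eps}.
\end{equation}
This implies Theorem \ref{thm:one}. Indeed, if $N'$ is an independent copy of
$N$, then $\|T_\eps f\|_2^2=E[f(X\oplus N)f(X\oplus N')]$, and the two points on
the right are $\eps^2$-correlated.
\item In (\ref{eq:two}) we may assume that $f,g\ge0$, by taking absolute values,
and that $0<\eps<1$, by continuity.
\item For indicator functions, (\ref{eq:two}) reads
$\Pr[X\in\mathcal X,\,Y\in\mathcal Y]\le
(\mu(\mathcal X)\mu(\mathcal Y))^{1/(1+\eps)}$. This is the Boolean case of
\cite{Friedgut}, which needs no separate treatment here.
\end{itemize}

Our approach is to maximise the left side of (\ref{eq:two}) over nonnegative
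functions of norm one. At a maximum, $f^\eps$ is proportional to $Tg$, and
$g^\eps$ to $Tf$. Define the steepness of a positive function to be the largest
change of its logarithm along an edge. Taking the power $\eps$ multiplies the
steepness by exactly $\eps$, whereas applying $T$ to a nonconstant function
multiplies it by less than $\eps$. So $f$ and $g$ have to be constant.

The shortest earlier proof that I know is the textbook one
\cite[\S\S9.3--9.4]{O}. It first proves the two-point inequality
\[
\left(1+(p-1)t^2\right)^{p/2}\le\tfrac12\left((1+t)^p+(1-t)^p\right)
\qquad(1\le p\le2,\ |t|\le1),
\]
by expanding the right side in a binomial series, checking the signs of the
coefficients, and bounding the left side by Bernoulli's inequality. It then
passes to the two-function form and inducts on $n$. General exponents require a
further argument \cite[\S10.1]{O}, or Gross's logarithmic Sobolev method.
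Friedgut \cite{Friedgut} replaces the induction by the chain rule for entropy,
which leaves a delicate minimisation over the joint laws of two bits. The entropy
proof of Blais and Tan \cite{BT} compares the $2$-norm and the $q$-norm of a
low-degree polynomial when $q$ is an even integer.

The ingredients of our argument have a history. The equations for a maximiser
are those behind Boyd's power method for matrix norms \cite{Boyd}. Gautier, Hein
and Tudisco \cite{GHT} analyse them using Birkhoff's contraction theorem
\cite{Birkhoff}, with applications to logarithmic Sobolev constants, and for
$n=1$ our argument is essentially a case of theirs. However, Birkhoff's theorem
compares the values of a function at \emph{all} pairs of points, and its
contraction ratio for $T$ is $\tanh(n\,\mathrm{artanh}\,\eps)$, which tends to
$1$ as $n$ grows. The device of taking the Lipschitz constant of the logarithm on
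both sides of an optimiser's equation comes from Caputo, M\"unch and Salez
\cite{CMS}, who build on \cite{Munch} to prove contraction of entropy; see also
\cite{SY}. Inequality (\ref{eq:average}) below is their coupling argument
\cite[Lemma~1(ii)]{CMS}. The numerical inequality (\ref{eq:scalar}) is familiar
from the recursion for the Ising model on a tree \cite{PP}, and such recursions
are linked to matrix norms in \cite{GSV}. It also appears on differentiating
two-point inequalities, as in \cite[Lemma~A.1]{Farhangi}. What I have not seen
before is the observation that, when only neighbouring points are compared, these
ideas yield sharp hypercontractivity in every dimension at once.

The gain is that, apart from H\"older's inequality, no inequality between norms
has to be verified, even on two points, and nothing has to be tensorised. The
only calculation comes down to $1-\eps^2s^2>1-s^2$. The cost is one appeal to
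compactness. The proof also identifies the cases of equality. With a few more
lines it gives the sharp inequality for all exponents in $(1,\infty)$, and
Borell's reverse inequality \cite{Borell,MORSS} for exponents in $(0,1)$.

\section{Main Theorem}
\subsection{The exponent $1+\eps$}

\begin{theorem}\label{thm:main}
Suppose that $0<\eps<1$ and that $(X,Y)$ is $\eps$-correlated. Then all
$f,g:\cube\to[0,\infty)$ satisfy
\[
E[f(X)g(Y)]\le\|f\|_{1+\eps}\|g\|_{1+\eps}.
\]
If neither function is identically zero, equality holds exactly when both are
constant.
\end{theorem}

\begin{proof}
By compactness, $E[f(X)g(Y)]$ attains a maximum over the pairs $f,g\ge0$ with
$\|f\|_{1+\eps}=\|g\|_{1+\eps}=1$. Let $(f,g)$ be any maximising pair. By
homogeneity, it is enough to show that $f=g=1$.

The functions $Tf$ and $Tg$ are strictly positive, because $N$ takes every value
with positive probability. By (\ref{eq:form}), $f$ maximises $E[f\cdot Tg]$ when
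$g$ is held fixed, and $g$ maximises $E[g\cdot Tf]$ when $f$ is held fixed. The
case of equality in H\"older's inequality therefore gives
\begin{equation}\label{eq:max}
f^\eps=c\,Tg,\qquad g^\eps=c'\,Tf
\end{equation}
for some constants $c,c'>0$. In particular, $f$ and $g$ are strictly positive.

Define the \emph{steepness} of a strictly positive function $h$ by
\[
L(h)=\max_{x,\,i}\ \log\frac{h(x)}{h(x\oplus e_i)},
\]
where $e_i$ is the $i$th unit vector and logarithms are natural. Thus $L(h)=0$ if
$h$ is constant, and $L(h)>0$ otherwise. By symmetry we may assume that
$L(f)\ge L(g)$, and then (\ref{eq:max}) gives
\[
L(Tg)=\eps L(f)\ge\eps L(g).
\]
By the claim below, $g$ is constant. By (\ref{eq:max}) so is $f$, and hence
$f=g=1$.
\end{proof}

\begin{claim}\label{clm:steep}
If $0<\eps<1$ and $h:\cube\to(0,\infty)$ is not constant, then
$L(Th)<\eps L(h)$.
\end{claim}

\begin{proof}
Choose $x$ and $i$ at which the maximum defining $L(Th)$ is attained. Let $Z$ be
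obtained from $x$ by applying the noise to every coordinate except the $i$th, and
put $A=E[h(Z)]$ and $B=E[h(Z\oplus e_i)]$. Rescaling $h$ changes neither $L(h)$
nor $L(Th)$, so we may assume that $A=1+t$ and $B=1-t$, where $|t|<1$. Averaging
the inequality $h(Z)\le e^{L(h)}h(Z\oplus e_i)$ gives
\begin{equation}\label{eq:average}
\log\frac{1+t}{1-t}\le L(h).
\end{equation}
Now apply the noise to the $i$th coordinate as well:
\[
Th(x)=\tfrac{1+\eps}{2}A+\tfrac{1-\eps}{2}B=1+\eps t,\qquad
Th(x\oplus e_i)=\tfrac{1-\eps}{2}A+\tfrac{1+\eps}{2}B=1-\eps t.
\]
If $t\le0$, then $L(Th)\le0<\eps L(h)$. If $t>0$, then
\begin{equation}\label{eq:scalar}
L(Th)=\log\frac{1+\eps t}{1-\eps t}
=\int_0^t\frac{2\eps\,ds}{1-\eps^2s^2}
<\int_0^t\frac{2\eps\,ds}{1-s^2}
=\eps\log\frac{1+t}{1-t},
\end{equation}
and the right side is at most $\eps L(h)$ by (\ref{eq:average}).
\end{proof}

This completes the proof of Theorem \ref{thm:main}, and with it that of
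Theorem \ref{thm:one}.

\subsection{General exponents}
Claim \ref{clm:steep} makes no reference to a norm, so it serves equally well for
other exponents, and for minima as well as maxima.

\begin{theorem}\label{thm:general}
Suppose that $0<\eps<1$, that $(X,Y)$ is $\eps$-correlated, and that
$(p-1)(q-1)\ge\eps^2$. Then all $f,g:\cube\to[0,\infty)$ satisfy
\begin{align}
E[f(X)g(Y)]&\le\|f\|_p\|g\|_q\qquad\text{if }p,q\in(1,\infty),\label{eq:fwd}\\
E[f(X)g(Y)]&\ge\|f\|_p\|g\|_q\qquad\text{if }p,q\in(0,1).\label{eq:rev}
\end{align}
If neither function is identically zero, equality holds exactly when both are
constant.
\end{theorem}

\begin{proof}
The pairs $f,g\ge0$ with $\|f\|_p=\|g\|_q=1$ form a compact set. Take any pair in
it which maximises $E[f(X)g(Y)]$ in the case of (\ref{eq:fwd}), or minimises it
in the case of (\ref{eq:rev}). Again we must show that $f=g=1$. In both cases $f$
and $g$ are strictly positive, and
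\begin{equation}\label{eq:maxpq}
f^{p-1}=c\,Tg,\qquad g^{q-1}=c'\,Tf
\end{equation}
for some $c,c'>0$. To see this, let $f_0=(c\,Tg)^{1/(p-1)}$, with $c$ chosen so
that $\|f_0\|_p=1$. If $p>1$ and $f\ne f_0$, strict convexity of $u\mapsto u^p$
gives
\[
0=E[f^p-f_0^p]>p\,E[(f-f_0)f_0^{p-1}]=pc\,E[(f-f_0)\,Tg],
\]
contrary to maximality. If $0<p<1$, strict concavity gives the opposite
inequality, contrary to minimality. Thus $f=f_0$, and the same reasoning applies
to $g$.

Since $L(h^a)=|a|L(h)$ for every real $a$, it follows from (\ref{eq:maxpq}) that
\[
|p-1|\,L(f)=L(Tg),\qquad |q-1|\,L(g)=L(Tf).
\]
So if one of $f,g$ is constant, both are. If neither is, then multiplying the two
equations and applying Claim \ref{clm:steep} gives
\[
(p-1)(q-1)\,L(f)L(g)<\eps^2L(f)L(g),
\]
which contradicts the hypothesis. Hence $f=g=1$.
\end{proof}

Finally, let $1<p<r<\infty$ and $0<\eps\le\sqrt{(p-1)/(r-1)}$. For $f\ge0$, taking
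$q=r/(r-1)$ and $g=(Tf)^{r-1}$ in (\ref{eq:fwd}) gives the general one-function
inequality $\|T_\eps f\|_r\le\|f\|_p$. It extends to all real $f$ because
$|Tf|\le T|f|$.

\end{document}
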